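# Sufficiency of hereditary linear conditions for the pyramidal asymmetric traveling salesman problem is undecidable

Claude

*Autonomous unpublished manuscript*

**Scope and purpose**

Many solvable cases of the traveling salesman problem (TSP) consist of a finite list of linear inequalities, each involving a few nodes, together with a proof that the list forces an optimal pyramidal tour. Successive papers have produced more general lists. We ask whether this search can ever be completed. For asymmetric costs it cannot: no algorithm separates the lists that work from those that do not, and no computable catalogue covers all the lists that work.

**Abstract**

We prove that it is undecidable whether a finite list of linear inequalities, imposed on all minors of order at most 13 of an asymmetric cost matrix, guarantees an optimal pyramidal tour. This holds for conditions that are hereditary in the sense of Baki and Kabadi, closed under deletion of nodes, and invariant under adding constants to rows and columns. We also show that it is coNP-complete to test whether every minor of an asymmetric matrix has an optimal pyramidal tour. Finally, we allow inequalities with index offsets such as $j+1$ and drop the heredity and invariance requirements. Then, unless P = NP, some condition makes the symmetric TSP neither polynomial nor NP-hard, and polynomial solvability is undecidable.

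*Keywords:* Traveling salesman problem; Pyramidal tour; Hereditary property; Undecidability

## 1. Introduction

An instance of the TSP is an $n\times n$ cost matrix $C$ on the nodes $1,\dots,n$. A tour is *pyramidal* if it goes from $1$ to $n$ in increasing order and returns in decreasing order. A best pyramidal tour can be found in $O(n^2)$ time [9]. The matrix is *pyramidal solvable* if this tour is optimal among all tours.

Testing pyramidal solvability is NP-hard, so the literature has concentrated on sufficiency conditions that are easy to test. The conditions of Demidenko, Van der Veen, Warren, and Baki and Kabadi are collected in [1, Appendix A]. See [4] for a survey and [2, 15] for later asymmetric conditions. Baki and Kabadi [1] sought a common generalization. They introduced hereditary properties, and argued by examining a smallest counterexample to a property $P$, whose order they denote by $\Delta(P)$. The closest result to a complete answer is due to Deineko, Klinz, Tiskin and Woeginger [6], who classified the symmetric four-point conditions as polynomial or NP-hard.

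This leaves three questions. Can one determine all the linear conditions that are sufficient? Can one test the most general property to which the hereditary method applies? Does a complexity classification like that of [6] extend to all conditions of the form used in the literature? We obtain the following answers, in the terminology of Sections 2 and 6.

1. For asymmetric matrices, it is undecidable whether a 13-point condition is sufficient (Theorem 1 and Corollary 1). Hence $\Delta(P)$ has no computable bound, and no recursively enumerable family of sufficient conditions of this kind generalizes all the others.
2. For asymmetric matrices, the largest sufficient property closed under upper minors, lower minors and node deletion is coNP-complete to test (Theorem 2).
3. Unless P = NP, conditions with index offsets admit no dichotomy between polynomial and NP-hard cases, and their polynomial cases cannot be recognized. This holds even for symmetric matrices (Theorem 3).

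The first is the main result. It faces two obstacles. The matrices satisfying a linear condition form a convex cone, so the condition cannot express a choice between cases. The condition also survives deletion of nodes, so it cannot refer to the next node or require any node to be present. We let a competing tour supply what is missing. In our counterexamples the optimal tour passes through the node range twice, and the inequalities prevent this from paying off unless the matrix records a halting computation without gaps.

Encoding a computation by its space-time table is classical. Placing its data on a strictly convex curve, so that convex combinations do no harm, is related to Monniaux's work on polyhedral invariants [14]. Hatami and Norine [10] proved an analogous undecidability theorem for inequalities between graph homomorphism densities. Section 6 uses the arithmetic coding of counter machines of Minsky [13] and Conway [5], and Ladner's diagonalization [12], which Bodirsky and Grohe [3] applied to constraint satisfaction. We know of no earlier undecidability result for sufficiency conditions for the TSP.

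Section 2 contains the definitions. Section 3 gives a lower bound on tour costs, which is used in Section 4 to prove the main result. Sections 5 and 6 prove the other two results.

## 2. Notation, definitions and basic results

Matrices are real, have order $n\ge3$, and need not be symmetric. Diagonal entries are ignored. An arc $(x,y)$ is *forward* if $x<y$ and *backward* if $x>y$. We write $\iota$ for the tour $(1,2,\dots,n,1)$. It is pyramidal, and it is the only tour with exactly one backward arc. As in [1],

$$R(i,j,k,l)=C(i,l)+C(k,j)-C(i,j)-C(k,l).$$

**Definition 1.** Let $m\ge 3$. Choose nodes $x_1<\dots<x_{m-2}$, nodes $p,q<x_1$, and nodes $r,s>x_{m-2}$. The submatrix with rows $p,x_1,\dots,x_{m-2},r$ and columns $q,x_1,\dots,x_{m-2},s$ is a *minor* of order $m$. The $x_i$ are its *interior nodes*, and $(p,q,r,s)$ is its *frame*.

A minor is itself a cost matrix. Its first node is left through row $p$ and entered through column $q$. Its last node is left through row $r$ and entered through column $s$.

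**Observation 1.** A minor of a minor is a minor, and arcs keep their direction, forward or backward, in a minor. In orders at least 3, all principal submatrices and all upper and lower minors in the sense of [1] are minors. So a property closed under minors is hereditary in the sense of [1], and is also closed under node deletion.

**Definition 2.** A *$k$-point condition* $P$ is a finite list of homogeneous linear inequalities with rational coefficients. Each concerns the off-diagonal entries of a matrix of some order $m$, where $3\le m\le k$. A matrix *satisfies* $P$ if each inequality holds in all its minors of the relevant order. The condition is *balanced* if, in each inequality, the coefficients of every row and of every column sum to zero.

Every $k$-point condition is polynomially testable and closed under minors. It can also be written as a list of inequalities on increasing tuples of at most $k+2$ nodes. A balanced condition is unaffected by adding a constant to a row or a column. This operation also preserves the difference between the costs of two tours.

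**Definition 3.** A property is *sufficient* if every matrix satisfying it is pyramidal solvable. Otherwise, $\Delta(P)$ is the least order of a matrix that satisfies $P$ and is not pyramidal solvable.

**Observation 2.** For a $k$-point condition $P$ and a given $n$, the existence of a counterexample of order $n$ can be decided by one linear program for each tour. So the conditions that are not sufficient are recursively enumerable. It is also decidable whether $P$ implies a $k'$-point condition $P'$. By Observation 1 it is enough to examine matrices of order at most $k'$, which again means solving finitely many linear programs.

## 3. A lower bound on the cost of a tour

For interior nodes $x<y$ of a minor with frame $(p,q,r,s)$, define

$$\lambda(x,y)=C(x,q)+C(p,y)+C(y,s)-C(x,y)-C(y,q)-C(p,s),$$

$$U(x,y)=C(r,q)+C(x,q)+C(p,x)+2C(y,s)-2C(y,q)-C(r,x)-C(x,s)-C(p,s).$$

Both expressions are balanced. In Section 4, $\lambda$ will detect a gap between $x$ and $y$, and $U$ will measure the gain from a second pass through the nodes.

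**Definition 4.** A matrix satisfies *property A* if, in every minor of order 4 with interior nodes $x<y$,

- (A1) $C(x,y)+C(p,s)\ge C(x,s)+C(p,y)$;
- (A2) $C(y,x)+C(p,s)\ge C(y,s)+C(p,x)$;
- (A3) $C(y,x)+C(r,q)\ge C(y,q)+C(r,x)$;
- (A4) $C(r,y)+C(p,x)\ge C(r,x)+C(p,y)$;
- (A5) $\lambda(x,y)\ge0$.

**Lemma 1.** *Let $C$ have order $n\ge4$ and satisfy property A. Take $\lambda$ and $U$ in the frame $(1,1,n,n)$. Then every tour $\tau\ne\iota$ satisfies*

$$C(\tau)-C(\iota)\ \ge\ \sum_{t=2}^{n-2}\lambda(t,t+1)-U(2,n-1).$$

**Proof.** All the expressions are balanced, so we may assume that row $1$ and column $n$ are zero. By (A1) and (A2), every arc that neither leaves $n$ nor enters $1$ has nonnegative cost. For $1<x<y<n$ we have

$$\lambda(x,y)=C(x,1)-C(y,1)-C(x,y).$$

Hence (A5) gives $C(y,1)\ge C(n-1,1)$ for all $1<y<n$. Similarly, (A4) gives $C(n,x)\ge C(n,2)$ for all $1<x<n$.

If $\tau$ avoids $(n,1)$, it contains two distinct arcs $(n,x)$ and $(y,1)$. If $\tau$ contains $(n,1)$, it has another backward arc $(y,x)$ with $1<x<y<n$, and (A3) gives $C(n,1)+C(y,x)\ge C(n,x)+C(y,1)$. In both cases,

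$$C(\tau)\ge C(n,2)+C(n-1,1).$$

Summing the formula for $\lambda$ over consecutive nodes gives

$$C(\iota)=C(n,1)+C(2,1)-C(n-1,1)-\sum_{t=2}^{n-2}\lambda(t,t+1).$$

Subtract, and use $U(2,n-1)=C(n,1)+C(2,1)-2C(n-1,1)-C(n,2)$. $\square$

## 4. Undecidability of sufficiency

Let $\mathcal T$ be a deterministic Turing machine with tape cells $1,2,\dots$, started at cell 1 on a blank tape. We assume that it never leaves the tape, moves its head only at steps whose number is a multiple of 4, and halts only at cell 1. After halting, its configuration stays fixed. Any machine can be put in this form effectively without changing whether it halts. Let $T\le\infty$ be its halting time.

The *symbol* $a(t,j)$ of cell $j$ at time $t$ is $\bot$ if the head has not yet visited the cell. Otherwise it consists of the letter in the cell, together with the state if the head is there, or the side on which the head lies if it is not. Number the possible symbols $1,\dots,g$. A *halting symbol* is one that contains a halting state. Thus $a(t,1)$ is a halting symbol iff $t\ge T$.

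A *rule* concerns two adjacent cells $j,j+1$. It has one or two *premises*, which prescribe symbols of these cells at time $t$. Its *conclusion* prescribes the symbol of one of the two cells at time $t+1$. Put $J(t)=1+\max\{1,\lceil t/3\rceil\}$, and note that

$$3J(t+1)+2\le t+8. \tag{1}$$

**Lemma 2.** *From $\mathcal T$ one can compute a finite set of rules, each valid for the array $a$ at all $t$ and $j$, with the following property. Every symbol $a(t+1,j)$ with $j\le J(t+1)$ is the conclusion of a rule that is applied to two cells numbered at most $J(t+1)$, and whose premises are true and concern cells numbered at most $J(t)$.*

**Proof.** The symbol $a(t,j)$ shows whether the head is left of, at, or right of cell $j$. We take the rules that express the following facts.

(i) If the head is at or right of $j$, then $a(t,j)$ and $a(t,j+1)$ determine $a(t+1,j)$.

(ii) If the head is at or left of $j$, then they determine $a(t+1,j+1)$.

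(iii) If $a(t,j)=\bot$, then $a(t+1,j+1)=\bot$.

By time $t$ the head has visited only cells numbered at most $1+\lfloor t/4\rfloor\le J(t)-1$. Use (i) for the cells up to the head and (ii) for the remaining cells up to $J(t)$. If $J(t+1)=J(t)+1$, use (iii) for the new cell. $\square$

We encode a symbol $b$ by the *block* $(2g,\,b,\,1/b)$. For a symbol $a$, let

$$\varphi_a(v_1,v_2,v_3)=-\frac{v_1}{g}+\frac{v_2}{a}+a\,v_3 .$$

**Lemma 3.** *Let $v_1,v_2,v_3$ be consecutive terms in a concatenation of blocks. If they form the block of $a$, then $\varphi_a(v_1,v_2,v_3)=0$. Otherwise $g^{-2}\le\varphi_a(v_1,v_2,v_3)\le4g^2$.*

**Proof.** On the block of $b$ the value is $(a-b)^2/(ab)$. The other possible triples are $(b,1/b,2g)$ and $(1/b,2g,c)$, and on both the value is at least 1. The upper bound holds because all terms lie in $(0,2g]$. $\square$

For nodes $y_0<y_1<y_2<y_3<u<u'$, put

$$F_a(y_0,\dots,y_3;u,u')=\varphi_a(v_1,v_2,v_3),\qquad v_i=R(u,y_{i-1},u',y_i).$$

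This balanced expression tests whether rows $u,u'$ and columns $y_0,\dots,y_3$ hold the symbol $a$.

**Definition 5.** The condition $P_{\mathcal T}$ consists of property A and the following inequalities.

**(B)** Consider a minor of order 12 with interior nodes $y_0<\dots<y_6<u_0<u_1<u_2$. Let $\Lambda$ be the mean of the eight numbers $\lambda(y_i,y_{i+1})$ and $\lambda(u_i,u_{i+1})$. Read the two cells of a rule in columns $y_0,\dots,y_3$ and $y_3,\dots,y_6$, respectively. Read its premises in rows $u_0,u_1$ and its conclusion in rows $u_1,u_2$. In this way each premise and conclusion gives an expression $F_a$, where $a$ is the symbol that it prescribes. For each rule we require

$$4F_{\rm conclusion}\ \le\ \sum F_{\rm premise}+\Lambda .$$

**(C)** Consider a minor of order 13 with interior nodes $y_0<\dots<y_6<u_0<u_1<z_0<z_1$. Let $\Lambda'$ be the mean of nine numbers: $\lambda(z_0,z_1)$ and the eight values of $\lambda$ on successive members of $y_0,\dots,y_6,u_0,u_1$. For each non-halting symbol $a$, and each

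$$S\in\{\,0,\ F_{a(0,1)}(y_0,\dots,y_3;u_0,u_1),\ F_\bot(y_3,\dots,y_6;u_0,u_1)\,\},$$

we require

$$U(y_0,z_1)+S\ \le\ F_a(y_0,\dots,y_3;z_0,z_1)+\tfrac12\Lambda' .$$

**(D)** In every minor of order at most 12, the tour $\iota$ costs no more than any other tour.

Thus $P_{\mathcal T}$ is a balanced 13-point condition, computable from $\mathcal T$.

**Theorem 1.**

(a) *If $n<T+11$, then $\iota$ is optimal for every matrix of order $n$ that satisfies $P_{\mathcal T}$.*

(b) *If $n$ is odd and $n\ge\max\{15,T+11\}$, then some matrix of order $n$ satisfies $P_{\mathcal T}$ and is not pyramidal solvable.*

*In particular, $P_{\mathcal T}$ is sufficient iff $\mathcal T$ never halts.*

**Proof of (a).** By (D) we may assume that $n\ge13$. Use the frame $(1,1,n,n)$ throughout, and let

$$\varepsilon=\max_{2\le t\le n-2}\lambda(t,t+1)\ge0 .$$

For $0\le t\le n-11$ and $j\le J(t)$, put

$$f(t,j)=F_{a(t,j)}(3j-1,\dots,3j+2;\ t+9,\ t+10).$$

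Let $\sigma=\max\{0,f(0,1),f(0,2)\}$. We claim that every $f(t,j)$ is at most $\sigma+\varepsilon/2$.

This is clear for $t=0$. For a cell at time $t+1\le n-11$, take the rule supplied by Lemma 2, and suppose that it is applied to cells $j,j+1$. Use (B) with $y_i=3j-1+i$ and $u_i=t+9+i$. These are legitimate interior nodes, because $y_6<u_0$ by (1) and $u_2\le n-1$. By induction, the right side of (B) is at most $2(\sigma+\varepsilon/2)+\varepsilon$. Dividing by 4 proves the claim.

Since $n-11<T$, the symbol $a(n-11,1)$ is not a halting symbol. Apply (C) to this symbol, with the interior nodes $2,\dots,10,n-2,n-1$ and the choice of $S$ whose value is $\sigma$. We obtain

$$U(2,n-1)+\sigma\le f(n-11,1)+\varepsilon/2\le\sigma+\varepsilon .$$

So $U(2,n-1)\le\varepsilon\le\sum_{t=2}^{n-2}\lambda(t,t+1)$, and $\iota$ is optimal by Lemma 1.

**Proof of (b).** Let $\rho=1/(16g^4)$ and $\theta_x=g^2\rho^{\,x-n+2}$. For $9\le x\le n-1$, define $e(x,2),e(x,3),\dots$ to be $\theta_x$ times the successive terms in the concatenation of the blocks of $a(x-9,1),a(x-9,2),\dots$. Put $e(x,y)=0$ if $x\le8$ or $y=1$. Define

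$$E(x,y)=\sum_{x\le x'<n}\ \sum_{y'<y}e(x',y'),\qquad E^*=\max_{x,y\le n}E(x,y).$$

The function $E$ is nonnegative, nonincreasing in $x$ and nondecreasing in $y$. It vanishes when $x=n$ or $y=1$.

Let $M$ be a sufficiently large integer, put $W=(n-3)M-1$, and set

$$C(x,y)=\begin{cases}M&\text{if }y=x+1\le n-1,\\ 0&\text{if }(x,y)\text{ is any other forward arc},\\ W+M(n-x)+E(x,y)&\text{if }x>y.\end{cases}$$

*The matrix is not pyramidal solvable.* The tour $(1,3,\dots,n,2,4,\dots,n-1,1)$ costs $2W+M$. The tour $\iota$ costs $W+(n-2)M=2W+M+1$. A pyramidal tour with two backward arcs uses at least $n-4$ forward arcs of cost $M$, so it costs at least $2W+(n-4)M$. A tour with three or more backward arcs costs at least $3W$. Hence every pyramidal tour costs more than $2W+M$.

*The matrix satisfies property A and (D).* For $y<y'<u<u'$ we have

$$R(u,y,u',y')=\sum_{u\le x<u'}\ \sum_{y\le y''<y'}e(x,y'')\ge0. \tag{2}$$

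This gives (A3). The right side of (A1) is zero. The right side of (A2) is at most $2M\le W$. Inequality (A4) holds because $C(r,y)\ge C(r,x)$ and $C(p,y)=0$. In every frame,

$$\lambda(x,y)\ge M(y-x)-C(x,y)+C(y,s).$$

This gives (A5), and it also shows that

$$\lambda(x,y)<M\quad\Longrightarrow\quad y=x+1\ \text{ and }\ C(y,s)=0. \tag{3}$$

In a minor of order at most 12, the tour $\iota$ costs at most $11M+C(r,q)$. Any other tour has an arc in row $r$, of cost at least $C(r,q)$, and a second backward arc, of cost at least $W\ge11M$. So (D) holds.

*The matrix satisfies (B).* By (2), all the expressions $F_a$ are bounded in absolute value independently of $M$. So (B) holds for large $M$ whenever one of its eight values of $\lambda$ is at least $M$.

Otherwise, by (3), the $y_i$ are consecutive nodes and so are the $u_i$. Also $u_0\ge9$. By (2), each premise term is $\theta_{u_0}$ times a value of the kind considered in Lemma 3. The conclusion term is $\rho\theta_{u_0}$ times such a value. If some premise term is nonzero, then

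$$4F_{\rm conclusion}\le16g^2\rho\,\theta_{u_0}=g^{-2}\theta_{u_0}\le\sum F_{\rm premise}.$$

If all the premise terms are zero, then the columns are aligned with the blocks, and the premises are true of the array $a$. The conclusion is then true as well, so its term is zero. In both cases (B) holds.

*The matrix satisfies (C).* For interior nodes $x<z$, we have $C(r,q)\le C(r,x)$ and $C(p,x)\le M$. Substituting in the definition of $U$ gives

$$U(x,z)\le1+E^*-M(x-2)-2M(n-1-z)+2C(z,s). \tag{4}$$

Since $C(z,s)\le M(n-1-z)$, we always have $U(x,z)\le1+E^*$. So (C) holds for large $M$ whenever one of its nine values of $\lambda$ is at least $M$.

Otherwise, by (3), the first nine interior nodes are consecutive, $z_1=z_0+1$, and $C(z_1,s)=0$. If $(y_0,z_1)\ne(2,n-1)$, then (4) gives $U(y_0,z_1)\le1+E^*-M$, and again (C) holds for large $M$.

In the remaining case, the interior nodes are $2,\dots,10,n-2,n-1$ and the frame is $(1,1,n,n)$. Direct substitution gives $U(2,n-1)=(n-3)M-W=1$. All three choices of $S$ are zero, because rows 9 and 10 hold the initial configuration. Finally, $a(n-11,1)$ is a halting symbol, so it differs from $a$. By Lemma 3, the term $F_a$ on the right of (C) is at least $\theta_{n-2}\,g^{-2}=1$. Thus (C) holds. $\square$

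Because $P_{\mathcal T}$ is balanced, we may scale this counterexample and add a constant to all its entries. It can therefore be taken to have positive integer costs that obey the triangle inequality.

**Corollary 1.** *For asymmetric cost matrices, the following hold.*

(i) *It is undecidable, and in fact $\Pi^0_1$-complete, whether a balanced 13-point condition is sufficient.*

(ii) *No computable function of $P$ bounds $\Delta(P)$ for all balanced 13-point conditions $P$ that are not sufficient.*

(iii) *There is no recursively enumerable list of sufficient $k$-point conditions, even with $k$ varying along the list, such that every sufficient balanced 13-point condition implies a member of the list.*

(iv) *For every sound, recursively enumerable system of proofs, some balanced 13-point condition is sufficient but cannot be proved sufficient in that system.*

**Proof.** Part (i) follows from Theorem 1 and Observation 2. A bound as in (ii) would reduce sufficiency to finitely many linear programs. If (iii) or (iv) failed, the sufficient balanced 13-point conditions would be recursively enumerable; for (iii) this uses the implication test of Observation 2. The insufficient ones are recursively enumerable too, so sufficiency would be decidable. $\square$

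The construction uses asymmetry, and its coefficients depend on $\mathcal T$. We do not claim that 13 is the least possible order.

## 5. The largest sufficient property closed under minors

One might give up linear inequalities and try to test the widest possible property directly.

**Definition 6.** A matrix satisfies *property $P^*$* if all its minors, including itself, are pyramidal solvable.

The property $P^*$ is sufficient and closed under minors. It is implied by every other property with these two features, and so by every sufficient $k$-point condition.

**Theorem 2.** *For asymmetric integer matrices written in binary, with a given numbering of the nodes, testing property $P^*$ is coNP-complete.*

**Proof.** A violation is certified by a minor and a tour that is cheaper than the best pyramidal tour of that minor. So the problem is in coNP.

For hardness, take an instance $w_1,\dots,w_h,B$ of SUBSET SUM in positive integers [8]. Let $n=2h+4$. The nodes $2i+1$ and $2i+2$ form the $i$th *pair*, and each has weight $w_i$. Define $C_0$ to be

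- $2w_i$ on the arc $(2i+1,2i+2)$;
- $-w_i$ on every backward arc that leaves a node of the $i$th pair;
- $4B$ on $(2,n-1)$, and $2B-1$ on $(n-1,2)$;
- zero on all other arcs.

Put $M=1+\sum_{x\ne y}|C_0(x,y)|$ and $L=nM$. Give five arcs a *bonus*:

$$\beta(1,2)=\beta(n-1,n)=2L,\qquad\beta(n,1)=\beta(2,n-1)=L,\qquad\beta(n-1,2)=4L+(n-3)M.$$

All other arcs have $\beta=0$. Let

$$C(x,y)=M\max\{0,x-y\}+C_0(x,y)-\beta(x,y).$$

In a minor with frame $(p,q,r,s)$, call the sum of $\max\{0,x-y\}$ over the entries used by a tour its *descent*. The path from the last node to the first contributes at least $r-q$. Hence the descent is at least $r-q$, with equality iff the tour is pyramidal. The $C_0$-costs of two tours differ by less than $M$. Therefore:

(∗) A non-pyramidal tour costs more than any pyramidal tour whose total bonus is at least as large.

*Case (i): neither $2$ nor $n-1$ is interior.* A bonus arc can only join the first and last nodes of the minor. A tour contains at most one such arc, and some pyramidal tour contains the same arc. By (∗), the minor is pyramidal solvable.

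*Case (ii): exactly one of $2$ and $n-1$ is interior.* The two possibilities are symmetric, so let $2$ be interior. We may assume that the order is at least 4. Write $t$ for the last node of the minor. The possible bonus arcs are $(1,2)$; $(t,1)$ if $r=n$; $(2,t)$ if $s=n-1$; and $(t,2)$ if $r=n-1$.

A tour containing $(t,2)$ has no other bonus arc, and some pyramidal tour contains $(t,2)$. Any other tour contains at most two of the first three arcs. The arc $(1,2)$ has the largest bonus of these three, and it lies in a pyramidal tour together with either one of the other two. So (∗) applies again.

*Case (iii): both $2$ and $n-1$ are interior.* The minor is the principal submatrix on $\{1,2,n-1,n\}\cup X$, for some set $X$ of other nodes. If $X$ is empty, then $\iota$ has the largest bonus and is optimal by (∗).

Let $X$ be nonempty. The tour $\iota$ has bonus $5L$. Any tour with a smaller bonus has bonus at most $4L+(n-3)M$, and so costs more than $\iota$. The remaining tours contain one of three sets of arcs:

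$$\{(1,2),(n-1,n),(n,1)\},\qquad\{(1,2),(2,n-1),(n-1,n)\},\qquad\{(n,1),(n-1,2)\}.$$

Let $w(X)$ be the total weight of the nodes in $X$. Let $w'$ be the sum of $w_i$ over the pairs contained in $X$, so that $w(X)\ge2w'$. In each of the three families, a best tour must have least descent. Apart from the common term $(n-1)M-5L$, the best costs are as follows.

- In the first family the best tour is $\iota$, with cost $2w'$.
- In the second it is the pyramidal tour that visits $X$ in decreasing order, with cost $4B-w(X)$.
- In the third it uses two increasing paths, from $1$ to $n-1$ and from $2$ to $n$. Splitting every pair between the two paths gives the least cost, $2B-1$. No tour in this family is pyramidal.

So the minor fails to be pyramidal solvable iff $w'\ge B$ and $w(X)\le2B$. This holds iff $X$ is a union of pairs with $w'=B$. Hence $C$ violates $P^*$ iff the SUBSET SUM instance has a solution. $\square$

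Theorem 2 does not exclude a polynomially testable sufficient property that is implied by $P^*$ but is not closed under minors. We leave the existence of such a property open.

## 6. Conditions with offsets

The conditions in [1, Appendix A] also use indices such as $j+1$. We now show that this format admits no complexity classification. In this section all matrices are symmetric, and conditions need not be balanced or hereditary.

**Definition 7.** An *offset condition* $P$ is a finite list of homogeneous linear inequalities with rational coefficients in entries $C(x_i+c,\,x_j+c')$. Here the $x_i$ are variables and $c,c'$ are integer constants. Each inequality comes with finitely many constraints of the form $x_i+c\le x_j$. It is required whenever these constraints hold and all its indices are nodes.

The problem TSP($P$) asks whether a given symmetric integer matrix satisfies $P$ and has a tour of at most a given cost. It belongs to NP.

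Consider a deterministic counter machine that starts with empty counters and runs forever. In one step it may test each counter for zero and change each by at most one. Its states are $0,\dots,b-1$, the initial state is 0, and each state is labelled *easy* or *hard*.

Assign distinct primes to the counters, let $\Pi$ be their product, and choose a further prime $Z>2\Pi$. Let $N_t$ be $Z^t$ times the product of the assigned primes, each raised to the content of its counter at time $t$. Put

$$m_t=bN_t+(\text{state at time }t),\qquad K=2Z\Pi .$$

Then $m_t\ge2^t$ and $m_t<m_{t+1}\le Km_t$. The residue of $m_t$ modulo $b\Pi$ determines the state and all the zero tests. So there are computable integers $A_i,B_i$, for $0\le i<b\Pi$, such that

$$m_t=b\Pi k+i\quad\Longrightarrow\quad m_{t+1}=A_ik+B_i .$$

Call an integer $\ell$ *covered* if $m_t\le\ell\le Km_t$ for some time $t$ at which the state is easy.

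**Lemma 4.** *From the machine one can compute an offset condition $P$ with the following properties.*

(a) *If $\lfloor(n-10)/5\rfloor$ is covered, then every symmetric matrix of order $n$ satisfying $P$ is pyramidal solvable.*

(b) *There is a polynomial-time map from bipartite graphs to instances of TSP($P$) such that, whenever the graph has $N$ vertices and no integer in $[N-1,3N]$ is covered, the answer is yes iff the graph has a Hamiltonian path.*

**Proof.** For $x\le y$, put

$$\mu(x,y)=C(x,x+3)-C(x,y+3),\qquad Q(x,y)=C(x,y+4),\qquad D(x,y)=C(x,y+5),$$

and let $\kappa(x)=Q(x,x+5)$. We first state the requirements for a node $x$ and nodes $y_a=x+5a$, where the parameters $a$ are nonnegative integers. The congruences will be removed afterwards.

- (O1) $C(x,x+1)=C(x,x+2)=0$.
- (O2) $\mu(x,y_a+5)=0$.
- (O3) $Q(y_a,y_a)=0$ and $Q(y_a,y_a+5)=\kappa(x)$. For $a\le a'$, also $Q(y_a,y_{a'}+10)-2Q(y_a,y_{a'}+5)+Q(y_a,y_{a'})=2\kappa(x)$.

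By (O3), $Q(y_a,y_{a'})=\kappa(x)(a'-a)^2$. We have $2aa'=a^2+a'^2-(a'-a)^2$ and $2a=(a+1)^2-a^2-1$. So, for any quadratic polynomial $G$ in parameters of known relative order, there is a fixed linear form $\langle G\rangle$ in the entries of $C$ whose value is $\kappa(x)G$. It uses only nodes up to $y_a+9$, where $a$ is the largest parameter. We add two more requirements.

- (O4) $D(x,x+5m_0)\le0$. Also, for each residue $i$ and all $k\le m\le m'$,
$$D(x,y_{m'})\le D(x,y_m)+\big\langle(m-b\Pi k-i)^2+(m'-A_ik-B_i)^2\big\rangle .$$
- (O5) For each residue $i$ with an easy state, each $0\le j<K$, all $k,h\le m\le\ell$, and all nodes $x\le u<v\le y_\ell+13$,
$$C(u,v)+D(x,y_m)+\big\langle(m-b\Pi k-i)^2+(\ell-Kh+j)^2\big\rangle\ge0 .$$

In (O5), the two relative orders of $k$ and $h$ are listed separately.

Write each requirement as one or two inequalities $\mathcal L\ge0$. Replace each $y_a$ by a variable $y\ge x$, subject to the same order constraints. Then add $\Omega\sum_y\mu(x,y)$ to $\mathcal L$, where the sum is over these variables and $\Omega$ is twice the sum of the absolute values of the coefficients of $\mathcal L$. The resulting list is $P$.

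(a) Suppose that $C$ satisfies $P$. Since $\mu(x,x)=0$, induction using the modified (O2) gives $\mu(x,x+5a)=0$ whenever it is defined. The added terms therefore vanish on the nodes $y_a$, and (O1)–(O5) hold as stated.

Take $x=1$ and $\ell=\lfloor(n-10)/5\rfloor$, so that $y_\ell+9\le n\le y_\ell+13$. Let $t$ be an easy time with $m_t\le\ell\le Km_t$. Following the run of the machine in (O4) gives $D(1,1+5m_t)\le0$. Apply (O5) with $m=m_t$ and $h=\lceil\ell/K\rceil$, choosing $i,j,k$ so that the polynomial vanishes. This shows that all costs are nonnegative. By (O1), the pyramidal tour that goes up through the odd nodes and down through the even nodes costs zero. It is therefore optimal.

(b) Number the vertices of the graph $1,\dots,N$, and let $n=15N-1$. Place vertex $i$ at node $5i-3$ if it is on the first side, and at node $10N+5i-2$ if it is on the second. Give the edges of the graph cost $-1$. Their lengths $|x-y|$ are congruent to 1 modulo 5 and are at least $5N+6$. Give every other pair of nodes a cost that depends on its length, as follows.

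| Length | $5a+1$ or $5a+2$ | $5a+3$ | $5a+4$ | $5a+5$ |
|---|---|---|---|---|
| Cost | $0$ | $2n^2$ | $a^2$ | $0$ if $a$ is some $m_t$, otherwise $1$ |

This matrix can be computed in polynomial time. We check that it satisfies $P$.

We have $\mu(x,y)=0$ if $y\equiv x\pmod5$, and $\mu(x,y)\ge n^2$ otherwise. All entries have absolute value at most $2n^2$. By the choice of $\Omega$, an inequality of $P$ holds as soon as one of its variables $y$ is incongruent to $x$. It remains to check (O1)–(O5) as stated.

The first three are immediate, with $\kappa(x)=1$. In (O4), the right side is either at least 1, or it is zero and $m'$ is the term following $m$ in the sequence $(m_t)$. In both cases (O4) holds. In (O5), the last two terms sum to at least 1 unless $\ell$ is covered. A covered $\ell$ with $y_\ell\le n$ is at most $N-2$, by hypothesis. Then $v-u\le5N+3$, so $C(u,v)\ge0$. Thus (O5) holds.

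A tour of cost at most $1-N$ contains $N-1$ edges of the graph, and these form a Hamiltonian path. Conversely, take a Hamiltonian path, and join the unused nodes in increasing order into a second path from $1$ to $n$. This second path uses only lengths 1 and 2. Join one end of the Hamiltonian path to $1$ and the other to $n$. Both new lengths are congruent to 1 or 2 modulo 5, so the resulting tour costs $1-N$. $\square$

**Theorem 3.** *Assume that P $\ne$ NP.*

(a) *It is undecidable whether TSP($P$) is polynomially solvable for a given offset condition $P$.*

(b) *For some offset condition $P$, the problem TSP($P$) is neither polynomially solvable nor NP-hard, even under Turing reductions.*

**Proof.** We use the facts that counter machines simulate Turing machines [13] and that the Hamiltonian path problem is NP-complete for bipartite graphs [8].

(a) Let the counter machine simulate a Turing machine in easy states, and stay in a hard state forever if the simulation halts. If it never halts, every $\ell\ge m_0$ is covered, and TSP($P$) is polynomial by Lemma 4(a). If it halts, only finitely many integers are covered, and TSP($P$) is NP-complete by Lemma 4(b).

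(b) We follow Ladner's method [12]. Enumerate the polynomially clocked algorithms $\mathcal A_1,\mathcal A_2,\dots$ and the polynomially clocked oracle algorithms $\mathcal B_1,\mathcal B_2,\dots$. Regard them as candidate algorithms for the bipartite Hamiltonian path problem. Let $O_N$ answer TSP queries exactly on matrices of order at most $5N+14$, and according to the best pyramidal tour on larger matrices. For fixed $N$, this takes polynomial time.

Since P $\ne$ NP, each $\mathcal A_i$ errs on infinitely many graphs, and so does each $\mathcal B_i$ with oracle $O_N$. Exhaustive search therefore computes a number $f(N)$ such that, for all $i\le N$:

- $\mathcal A_i$ errs on a graph with more than $N$ and at most $f(N)/3$ vertices;
- $\mathcal B_i$ with oracle $O_N$ errs on a graph for which all its queries have order at most $f(N)$.

Let the counter machine work in stages, alternately using only easy states and only hard states. It uses extra counters to record the duration of each stage. In a stage that begins at time $t$, it computes $N=2^{t^2}$ and $f(N)$, and then waits for $f(N)$ more steps. For large $t$ we have $N>Km_t$. The next stage begins at a time $t'$ with $m_{t'}>f(N)$. Hence, for infinitely many $N$, all integers in $[N,f(N)]$ are covered. For infinitely many other $N$, none of them is.

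If TSP($P$) were polynomial, Lemma 4(b) would give an algorithm $\mathcal A_i$ that is correct at every size $N'$ for which $[N'-1,3N']$ contains no covered integer. An uncovered interval $[N,f(N)]$ with $N\ge i$ contradicts the first property of $f$.

If TSP($P$) were NP-hard, some $\mathcal B_i$ would solve the Hamiltonian path problem using it as an oracle. Since $P$ is polynomially testable, we may assume that $\mathcal B_i$ asks only about matrices satisfying $P$. Take a covered interval $[N,f(N)]$ with $N\ge i$. By Lemma 4(a), the oracle $O_N$ answers all such queries of order at most $f(N)$ correctly. This contradicts the second property of $f$. $\square$

The proof of Theorem 3 uses offsets essentially. It does not settle whether $k$-point conditions without offsets admit a complexity dichotomy. Nor does Theorem 1 conflict with the decidability of orbit-finite linear programming over an unordered set [7], since our nodes are ordered and sufficiency quantifies over all matrix orders and all tours. For the general theory of undecidable problems used in Corollary 1, see [11].

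## References

[1] Baki MF, Kabadi SN. Pyramidal traveling salesman problem. Computers & Operations Research 1999;26:353–69.

[2] Baki MF. A new asymmetric pyramidally solvable class of the traveling salesman problem. Operations Research Letters 2006;34:613–20.

[3] Bodirsky M, Grohe M. Non-dichotomies in constraint satisfaction complexity. In: Proceedings of ICALP 2008, Part II. p. 184–96.

[4] Burkard RE, Deineko VG, van Dal R, van der Veen JAA, Woeginger GJ. Well-solvable special cases of the traveling salesman problem: a survey. SIAM Review 1998;40:496–546.

[5] Conway JH. Unpredictable iterations. In: Proceedings of the 1972 Number Theory Conference, Boulder. p. 49–52.

[6] Deineko VG, Klinz B, Tiskin A, Woeginger GJ. Four-point conditions for the TSP: the complete complexity classification. Discrete Optimization 2014;14:147–59.

[7] Ghosh A, Hofman P, Lasota S. Orbit-finite linear programming. arXiv:2302.00802, 2023.

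[8] Garey MR, Johnson DS. Computers and intractability. San Francisco: Freeman, 1979.

[9] Gilmore PC, Lawler EL, Shmoys DB. Well-solved special cases. In: Lawler EL, Lenstra JK, Rinnooy Kan AHG, Shmoys DB, editors. The traveling salesman problem. Chichester: Wiley, 1985. p. 87–143.

[10] Hatami H, Norine S. Undecidability of linear inequalities in graph homomorphism densities. Journal of the American Mathematical Society 2011;24:547–65.

[11] Rogers H. Theory of recursive functions and effective computability. New York: McGraw-Hill, 1967.

[12] Ladner RE. On the structure of polynomial time reducibility. Journal of the ACM 1975;22:155–71.

[13] Minsky ML. Computation: finite and infinite machines. Englewood Cliffs: Prentice-Hall, 1967.

[14] Monniaux D. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[15] Oda Y. An asymmetric analogue of van der Veen conditions and the traveling salesman problem. Discrete Applied Mathematics 2001;109:279–92.
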